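# Multiclass Guardedness and its Breaking Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept that binary linear classifiers cannot detect in a representation may still be recovered in full from the predictions of a multiclass one. The natural remedy is to guard against classifiers with more classes, but it has not been known how many are needed to rule out complete recovery. We show that the answer is governed by the golden ratio $\varphi$. If a representation is guarded well enough against $K$-class linear classifiers, then every linear classifier with fewer than $\varphi^K$ classes faces an error floor that is independent of the dimension and the distribution. Conversely, $15K^3\varphi^K$ classes can recover the concept without any error from representations that are guarded arbitrarily well. The positive result rests on a structure theorem: every binary decision read off an $L$-class linear classifier is a weighted vote of intersections of at most $\log_\varphi L$ halfspaces. This width is optimal up to an additive $O(\log\log L)$.

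## 1 Introduction

Linear concept erasure edits a neural representation so that a linear probe can no longer predict a protected attribute (Ravfogel et al., 2020, 2022; Belrose et al., 2023). The probe is usually binary. The classifier that later consumes the representation often is not: it may choose among dozens of professions or tens of thousands of tokens.

Ravfogel et al. (2023) showed that this mismatch can undo the erasure entirely. Under suitable definitions, guardedness limits what a binary downstream classifier leaks. However, the prediction of a multiclass log-linear model can determine the erased concept, and in their basic example four classes are enough. One may respond by guarding against four classes, or against $K$. Does this only postpone the failure to a slightly larger classifier? Or can a small probe rule out complete recovery by a classifier the size of a vocabulary?

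In this paper, we determine the number of classes at which complete recovery becomes possible, up to a factor polynomial in $K$. This **breaking point** $L^\star(K)$ satisfies
$$\varphi^K\le L^\star(K)\le 15K^3\varphi^K,\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
The lower bound (§3.2) holds in every dimension and needs no assumption on margins, moments or parameter norms. It shows that guardedness constrains classifiers exponentially larger than the probe. For instance, the guarantee from 23-class probes extends to a vocabulary of 75,000 tokens. The upper bound (§3.3) shows that the direct generalization of the four-class example, which uses $2^K$ orthants, is exponentially far from the best attack.

The guarantee is an error floor. We show in §4 that any such floor must be small, so the protection concerns complete recovery and does not make leakage negligible. The closest earlier results concern constant amounts of leakage: Zaitsev (1994) separated halfplanes from quadrants, and Chierichetti et al. (2024) found a square-root threshold for predicting choices from small slates. To our knowledge, no exponential lower bound on $L^\star(K)$ was known.

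## 2 Multiclass Guardedness

### 2.1 Preliminaries

Let the concept $Z$ be uniform on $\{-1,+1\}$, and let $\boldsymbol X\in\mathbb R^D$ be the representation after the guarding function has been applied. We write $[K]=\{1,\dots,K\}$. A **$K$-class head** is a map
$$t(\boldsymbol x)=\operatorname*{argmax}_{y\in[K]}a_y(\boldsymbol x),$$
where the logits $a_y$ are affine functions and ties go to the smallest index. A **decoder** is a map $c:[K]\to\{-1,+1\}$ that guesses $Z$ from the prediction $\widehat Y=t(\boldsymbol X)$.

Sampling from a softmax amounts to adding independent Gumbel noise to the biases and taking the argmax. A sampling head is therefore a mixture of heads, and our bounds over all heads cover it as well.

### 2.2 Leakage

We measure the best advantage and the best error of such pipelines by
$$\mathrm{gap}_K(\boldsymbol X)=\sup_{t,c}\mathbb E\big[Z\,c(t(\boldsymbol X))\big],\qquad \mathrm{err}_K(\boldsymbol X)=\inf_{t,c}\Pr\big[c(t(\boldsymbol X))\ne Z\big],$$
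where $t$ ranges over $K$-class heads. For a fixed head, the best advantage $g$ is half of the $L_1$ independence gap of Ravfogel et al. (2023). For $K=2$, $\mathrm{gap}_K$ is twice their accuracy-based $\mathcal V$-information.

If $\widehat Y$ is one-hot encoded, its log-linear $\mathcal V$-information (Xu et al., 2020) about $Z$ is the mutual information. Writing $H_2$ for the binary entropy, concavity of $H_2$ gives
$$1-H_2\!\left(\tfrac{1-g}{2}\right)\le \mathrm I_{\mathcal V}(\widehat Y\to Z)\le g .$$
Thus the leaked information tends to zero, or to the full bit, exactly when $g$ tends to $0$, or to $1$. Either measure leads to the same breaking point.

### 2.3 Guardedness

**Definition 2.1.** A representation is **$(K,\varepsilon)$-guarded** if $\mathrm{gap}_K(\boldsymbol X)\le\varepsilon$.

**Definition 2.2.** The **breaking point** $L^\star(K)$ is the least $L$ with the following property. For every $\varepsilon>0$, some $(K,\varepsilon)$-guarded representation, of any dimension, has $\mathrm{err}_L(\boldsymbol X)\le\varepsilon$.

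In words, from $L^\star(K)$ classes onward, no positive tolerance for $K$-class probes rules out complete recovery. The tolerance must be positive for the question to be interesting, because $\mathrm{gap}_2=0$ implies independence by the Cramér–Wold theorem.

## 3 Theoretical Analysis

### 3.1 Problem Formulation

We index the Fibonacci numbers by $n_0=1$, $n_1=2$ and $n_j=n_{j-1}+n_{j-2}$, so that $\varphi^j\le n_j\le\varphi^{j+1}$. Our main result follows from Theorems 3.5 and 3.6 below.

**Theorem 3.1.** *For every $K\ge2$,*
$$n_K\le L^\star(K)\le 15K^3\,n_{K-1}.$$

Equivalently, the least $K$ that rules out complete recovery by $L$-class heads lies between $\log_\varphi L-O(\log\log L)$ and $\log_\varphi L+1$.

Both proofs work with halfspaces. Each decision region of a $K$-class head is an intersection of $K-1$ open or closed halfspaces. Conversely, let $\alpha_1,\dots,\alpha_k$ be affine functions with $k<K$. The set on which all of them are nonnegative is the first region of the head with logits $0,-\alpha_1,\dots,-\alpha_k$. Hence
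$$\Big|\,\mathbb E\Big[Z\prod_{i=1}^k\mathbb 1[\alpha_i(\boldsymbol X)\ge0]\Big]\Big|\le\mathrm{gap}_K(\boldsymbol X).\tag{1}$$

The Fibonacci recursion has a simple source. In the hardest instances the logits form nested clusters at very different scales. Asking *which side* of a split is on top costs one halfspace, whereas asking *whether* a given split is present costs two.

### 3.2 A Downstream Classifier with Few Classes

We first show that a large head can be assembled from intersections of few halfspaces.

**Definition 3.2.** A **vote of width $k$** on $\mathbb R^L$ is a function
$$p(\boldsymbol a)=\int\prod_{i=1}^k\mathbb 1[\boldsymbol g_i^\top\boldsymbol a\ge0]\;d\mu(\boldsymbol g_1,\dots,\boldsymbol g_k),$$
where $\mu$ is a finite signed Borel measure. Its **weight** is the total variation of $\mu$.

**Theorem 3.3.** *Let $k\ge1$, let $n_k\le L<n_{k+1}$, and let $c:[L]\to\{-1,+1\}$. There is a vote $p$ of width $k$ such that*
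$$1\le c\big(\operatorname{argmax}_y a_y\big)\,p(\boldsymbol a)\le3^L-1$$
*for every $\boldsymbol a\in\mathbb R^L$ with distinct coordinates.*

The difficulty is that one vote of finite weight must work however close the leading logits are. We handle all scales at once with a real version of the Fulton–MacPherson compactification (Fulton and MacPherson, 1994; Axelrod and Singer, 1994). We derive the few facts about it that we need.

**Cluster trees.** For $S\subseteq[L]$ with $|S|\ge2$, let $\Sigma_S$ be the unit sphere of the zero-sum subspace of $\mathbb R^S$. If a vector $\boldsymbol v$ is non-constant on $S$, define $u_S(\boldsymbol v)\in\Sigma_S$ by restricting $\boldsymbol v$ to $S$, subtracting the mean and normalizing. Identify each $\boldsymbol a$ that has distinct coordinates with the tuple $(u_S(\boldsymbol a))_S$. Let $\mathcal X$ be the closure of the set of these tuples in $\prod_S\Sigma_S$. It is a compact metric space, and by continuity every $\xi=(\xi_S)_S\in\mathcal X$ satisfies
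$$\xi_C=u_C(\xi_S)\quad\text{whenever } C\subseteq S\text{ and }\xi_S\text{ is non-constant on }C.\tag{2}$$

Each $\xi$ defines a tree. The root is $[L]$, and the leaves are the singletons. The children of a node $C$ with $|C|\ge2$ are the level sets of $\xi_C$, ordered by value. Let $\widehat S$ be the smallest node that contains $S$. By (2), $\xi_S$ is an increasing affine image of the restriction of $\xi_{\widehat S}$ to $S$. So, for $C\subseteq S$ with $|C|\ge2$,
$$\xi_S\text{ is non-constant on }C\iff\widehat C=\widehat S\iff S\subseteq\widehat C.\tag{3}$$

The **winner** of a node is the leaf reached from it by always moving to the top child. By (2), the winner of the root is the unique $y$ such that $\xi_{\{y,y'\}}(y)>0$ for all $y'\neq y$. It is therefore a continuous function on $\mathcal X$ that extends the argmax.

Let $\mathcal B_d$ be the span of all products of at most $d$ functions of the form $q(\xi_S)$, where $S$ is arbitrary and $q$ is bounded, Borel and *odd*. The empty product gives the constants.

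**Lemma 3.4.** *Let $q$ be a bounded Borel function on $\Sigma_C$. The function $\mathbb 1[C\text{ is a node}]\,q(\xi_C)$ belongs to $\mathcal B_2$. If $q$ is odd, it belongs to $\mathcal B_1$.*

*Proof.* Suppose that $q$ is odd. For $S\supseteq C$ and $\boldsymbol v\in\Sigma_S$, let $q_S(\boldsymbol v)=q(u_C(\boldsymbol v))$ if $\boldsymbol v$ is non-constant on $C$, and let $q_S(\boldsymbol v)=0$ otherwise. Each $q_S$ is odd. By (2) and (3),
$$\sum_{S\supseteq C}(-1)^{|S\setminus C|}q_S(\xi_S)=q(\xi_C)\sum_{C\subseteq S\subseteq\widehat C}(-1)^{|S\setminus C|}=q(\xi_C)\,\mathbb 1[\widehat C=C].$$
This proves the odd case. If $q$ is even, write $q(\boldsymbol v)=\sum_{i\in C}v_i\cdot\big(v_i\,q(\boldsymbol v)\big)$. Both factors are odd, and we apply the odd case to the second. A general $q$ is the sum of its odd and even parts. ∎

*Proof of Theorem 3.3.* We put weights on the edges of the cluster tree, check that they single out the winner, and then bound the degree.

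**Step 1: the weights.** Let $\operatorname{ord}(C)=\max\{j:n_j\le|C|\}$. The root has order $k$ and the leaves have order $0$. Call a child $T$ of $C$ **heavy**, **medium** or **light** when $\operatorname{ord}(C)-\operatorname{ord}(T)$ is $0$, $1$ or at least $2$, respectively.

If $\operatorname{ord}(C)=j\ge1$, then $|C|<n_j+n_{j-1}\le3n_{j-1}$. Hence all siblings of a heavy child are light, and there are at most two medium children. Define $w(C,T)$ as follows.

- A heavy child has weight $1$.
- A sole medium child has weight $1$. If there are two medium children, the higher has weight $2$ and the lower has weight $0$.
- A light child has weight $2\cdot3^{|C|-|T|-1}$ if it is the top child, and weight $0$ otherwise.

Set $p_{\{y\}}=c(y)$ and $p_C=\sum_T w(C,T)\,p_T$, where $T$ ranges over the children of $C$.

**Step 2: correctness.** We show by induction that every node satisfies
$$1\le c(\text{winner of }C)\,p_C\le3^{|C|-1}.\tag{4}$$
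This is clear at the leaves. Let $T$ be the top child of $C$, and let $r=|C|-|T|\geq1$.

- **Case 1: $T$ is heavy or medium.** Every other child has weight $0$. So $p_C$ is $p_T$ or $2p_T$, and (4) follows.
- **Case 2: $T$ is light.** At most one other child has nonzero weight. It has weight $1$ and size at most $r$, or weight $2$ and size at most $r-1$. In both cases it contributes at most $3^{r-1}$ in absolute value. The middle term of (4) is thus at least $2\cdot3^{r-1}-3^{r-1}\ge1$. It is at most $2\cdot3^{|C|-2}+3^{r-1}\le3^{|C|-1}$.

**Step 3: the degree.** We have $p_{[L]}=\sum_y c(y)Q_y$, where $Q_y$ is the product of the weights on the path from the root to $y$. Fix $y$. We show that $Q_y\in\mathcal B_k$.

To an edge $(C,T)$ of this path, assign the interval $\{\operatorname{ord}(T)+1,\dots,\operatorname{ord}(C)\}$. It is empty if $T$ is heavy, a singleton if $T$ is medium, and of length at least two if $T$ is light. The nonempty intervals partition $[k]$.

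For $j\in[k]$, let $\beta_j$ be the weight of the edge whose interval is $\{j\}$, and let $\beta_j=1$ if there is no such edge. Then
$$\beta_j=1+\sum_{C\ni y,\ \operatorname{ord}(C)=j}\mathbb 1[C\text{ is a node}]\,q_C(\xi_C).$$
Here $q_C$ is $+1$ if $\xi_C$ has two medium level sets and $y$ lies in the higher one, $-1$ if it has two and $y$ lies in the lower one, and $0$ otherwise. This function is odd, so $\beta_j\in\mathcal B_1$ by Lemma 3.4.

For an interval $I\subseteq[k]$ with $|I|\ge2$, let $\gamma_I=w(C,T)-1$ if the path has an edge $(C,T)$ with interval $I$, and let $\gamma_I=0$ otherwise. This is a sum over $C\ni y$ of $\mathbb 1[C\text{ is a node}]$ times a bounded Borel function of $\xi_C$. So $\gamma_I\in\mathcal B_2$.

We claim that
$$Q_y=\sum_{\mathcal I}\ \prod_{I\in\mathcal I}\gamma_I\prod_{j\in[k]\setminus\bigcup\mathcal I}\beta_j,\tag{5}$$
where $\mathcal I$ ranges over all families of disjoint intervals in $[k]$, each of length at least two. At a given $\xi$, only families that consist of intervals of light edges contribute. Since $\beta_j=1$ inside those intervals, the right side equals
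$$\prod_{I\text{ light}}(1+\gamma_I)\prod_{\{j\}\text{ medium}}\beta_j=Q_y.$$
Each term of (5) has degree at most $2|\mathcal I|+k-\sum_{I\in\mathcal I}|I|\le k$. Hence $p_{[L]}\in\mathcal B_k$.

**Step 4: from trees to halfspaces.** Apply Lemma A.1 to $p_{[L]}$, with $f=c(\text{winner of the root})$ and $B=3^{L-1}$. It gives a vote of width $k$ with $1\le fp\le2\cdot3^{L-1}+1\le3^L-1$. ∎

The structure theorem yields the error floor.

**Theorem 3.5.** *For every $L\ge2$ there is a finite constant $W_L$ such that, whenever $L<n_K$, every representation in every dimension satisfies*
$$\mathrm{err}_L(\boldsymbol X)\ge3^{-L}\big(1-W_L\,\mathrm{gap}_K(\boldsymbol X)\big).$$
*In particular, $L^\star(K)\ge n_K$.*

*Proof.* For each of the $2^L$ decoders, fix a vote as in Theorem 3.3. These votes have width less than $K$. Let $W_L$ be the largest of their weights.

Consider a head with logits $\boldsymbol a(\boldsymbol X)$ and a decoder with vote $p$, and let $e$ be the error of this pipeline. If the logits are almost surely distinct, then Fubini's theorem and (1) give
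$$W_L\,\mathrm{gap}_K(\boldsymbol X)\ge\mathbb E\big[Z\,p(\boldsymbol a(\boldsymbol X))\big]\ge(1-e)-(3^L-1)e=1-3^Le.$$
In general, replace $a_y$ by $a_y-\eta y$. Ties then have probability zero for all but countably many $\eta>0$. As $\eta\downarrow0$, the predictions converge pointwise to the original ones, so the bound passes to the limit. ∎

### 3.3 A Downstream Classifier with Many Classes

We begin with an example. Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, let $Z$ be their product, and let $\boldsymbol X=(\theta\sigma_1,\theta^2\sigma_2,\dots,\theta^K\sigma_K)$. If $\theta$ is drawn from many widely separated scales, a fixed halfspace is very likely to read at most one sign. A region of a $K$-class head then reads at most $K-1$ signs and learns nothing about $Z$. On the other hand, a head with one class per orthant determines $Z$.

For $K=2$, this is the quadrant example of Ravfogel et al. (2023), spread over many scales. It uses $2^K$ classes because each halfspace that it forces on the probe doubles the head. We do better by also hiding *which splits are present*.

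**Theorem 3.6.** *For every $K\ge2$ and $\varepsilon>0$, there is a finitely supported $(K,\varepsilon)$-guarded representation from which a head with at most $15K^3n_{K-1}$ classes recovers $Z$ with probability one. Moreover, the conditional distributions of $\boldsymbol X$ given $Z=+1$ and given $Z=-1$ have the same moments up to degree $K-1$.*

In particular, the two means agree. The representation is therefore also exactly log-linearly guarded (Belrose et al., 2023).

**The selector.** Let $\mathcal T_{-1}$ and $\mathcal T_0$ be single leaves. For $j\ge1$, let $\mathcal T_j$ be a root whose $+$ subtree is $\mathcal T_{j-1}$ and whose $-$ subtree is $\mathcal T_{j-2}$. These are the classical Fibonacci trees. A node has **level** $j\geq1$ if its subtree is $\mathcal T_j$, and leaves have level $0$. The tree $\mathcal T_k$ has $N=n_k$ leaves.

A **labeling** $U$ is a bijection between these leaves and $[N]$. Given $s\in\{-1,+1\}^k$, walk down from the root, moving to the $s_j$ child at a node of level $j$. Let $\operatorname{win}(U,s)$ be the label that the walk reaches.

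For $j\in[k]$, the **snapshot** $E_j(U)$ consists of two unordered collections of subsets of $[N]$:

- the label sets of the maximal subtrees of level at most $j$;
- the label sets of the $+$ children of the nodes of level $j$.

It records how the labels are grouped at level $j$ and how those groups split there. It does not record how the grouping was reached.

**The lists.** Each label $y$ owns a row $b_y\in\{0,1\}^{\ell}$, divided into $r$ blocks of $m$ bits, so that $\ell=mr$. Let $\lambda(b_y)=(-1)^i$, where $i$ is the index of the first nonzero block, and $i=r+1$ if $b_y=0$. Let $\Omega$ be the finite set of all states $(U,s,b)$, and put
$$f(U,s,b)=\lambda\big(b_{\operatorname{win}(U,s)}\big).$$

An **elementary function** on $\Omega$ is either a single bit of $b$, or a function $s_j\,\psi(E_j(U))$ with $\psi$ real-valued and arbitrary. Let $\mathcal D_d$ be the span of all products of at most $d$ elementary functions. Let $\mathcal S_d$ be the span of those among these products that contain no bit.

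Lemma A.3 embeds $\Omega$ in Euclidean space so that halfspaces behave like members of $\mathcal D_1$. It therefore suffices to show that $f$ is not the sign of a function of low degree. The first step is that such a function cannot concentrate on one winner.

**Lemma 3.7.** *Let $k\ge1$. For every $g\in\mathcal S_{k-1}$ and $y\in[N]$,*
$$\max|g|\le2^k\max_{\operatorname{win}(U,s)\ne y}|g(U,s)|.$$

*Proof.* Fix $(U,s^*)$ with winner $y$. Its walk partitions $[k]$ into groups. A step to the $-$ child at a level $j\ge2$ gives the pair $\{j,j-1\}$. Any other step, at level $j$, gives the singleton $\{j\}$.

For a pair $\{j,j-1\}$, consider the node of level $j$ above $y$. Its subtrees at the positions $-$ and $++$ are both copies of $\mathcal T_{j-2}$. The **swap** of this pair exchanges these two labeled subtrees.

A swap changes no snapshot other than $E_j$ and $E_{j-1}$. Higher snapshots do not look inside the node, and lower snapshots see the same subtrees, moved intact. Swaps of different pairs commute, because the lower swap acts inside a subtree that the higher swap moves intact.

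Each singleton $\{j\}$ receives two configurations. The first is $s_j=s_j^*$, with coefficient $+1$. The second is $s_j=-s_j^*$, with coefficient $-1$. Each pair receives four configurations:

| swap applied | $(s_j,s_{j-1})$ | coefficient |
|---|---|---|
| no | $(-1,\ s^*_{j-1})$ | $+1$ |
| no | $(+1,\ -s^*_{j-1})$ | $+1$ |
| yes | $(+1,\ -1)$ | $-1$ |
| yes | $(-1,\ +1)$ | $-1$ |

Choosing one configuration in every group gives $2^k$ points $(U',s)$. Give each point the product of its coefficients.

We claim that the signed sum of $g$ over these points is zero. It suffices to take a product of at most $k-1$ functions $s_j\psi(E_j)$. Each factor depends only on the configuration of the group that contains its level, so the sum factorizes over groups. Some group $G$ has fewer than $|G|$ factors.

- **Case 1: $G$ has no factor.** Its sum is zero because its coefficients sum to zero.
- **Case 2: $G$ is a pair with one factor.** The first two rows of the table have the same snapshots and coefficients but opposite signs $(s_j,s_{j-1})$, so they cancel. The last two rows cancel in the same way.

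Choosing the first configuration in every group gives $(U,s^*)$. For any other choice, consider the highest group that is not in its first configuration. The walk leaves the path to $y$ there. This is clear for a singleton. For a pair, the second row has $y$ at position $-$ while the walk goes to $+$. The last two rows have $y$ at position $++$ while the walk goes to $+-$ or to $-$.

Hence $g(U,s^*)$ is a signed sum of $2^k-1$ values of $g$ at points where $y$ loses. ∎

The lists now force any sign representation of $f$ to contain a function that does concentrate on one winner.

**Lemma 3.8.** *Let $k\ge1$, $m=5k^2$ and $r=3k+3$. No $p\in\mathcal D_k$ satisfies $fp>0$ everywhere on $\Omega$.*

*Proof.* Suppose that $p$ does. Let $M_a>0$ be the maximum of $|p|$ over the states in which $b$ has at most $a$ nonzero rows. Applying Lemma A.2 to the winner's row gives
$$|p(U,s,b)|\le2^{-r}M_{a+1}\quad\text{if $b$ has at most $a$ nonzero rows and }b_{\operatorname{win}(U,s)}=0.\tag{6}$$

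For $B\subseteq[N]$, let $b^B$ be $b$ with all rows outside $B$ set to zero. Define
$$\Delta_Ap(U,s,b)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,p(U,s,b^B).$$
This operator annihilates any product that lacks a bit from some row of $A$. So, for fixed $b$, we have $\Delta_Ap\in\mathcal S_{k-|A|}$ if $|A|\le k$, and $\Delta_Ap=0$ if $|A|>k$. The latter fact implies $M_{k+1}\le2^{k+1}M_k$.

Let $a\le k$ be the least index with $M_{a+1}\le2^{k+1}M_a$. By (6), $M_1\ge2^rM_0$. So $a\ge1$, and minimality gives $M_{a-1}<2^{-k-1}M_a$.

Choose a state $(U^*,s^*,b)$ that attains $M_a$. The set $A$ of nonzero rows of $b$ has exactly $a$ elements. The function $g=\Delta_Ap(\cdot,\cdot,b)\in\mathcal S_{k-a}$ satisfies
$$|g(U^*,s^*)|\ge M_a-2^aM_{a-1}\ge M_a/2.$$
Whenever $\operatorname{win}(U,s)\notin A$, (6) gives
$$|g(U,s)|\le2^{a-r}M_{a+1}\le2^{2k+1-r}M_a=2^{-k-2}M_a.$$
In particular, $y=\operatorname{win}(U^*,s^*)$ belongs to $A$.

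It remains to eliminate the other members of $A$. For $y'\ne y$, consider the node at which the paths to $y$ and $y'$ separate, and let $j$ be its level. Let $\chi_{y'}=1$ if $s_j$ points toward $y$, and let $\chi_{y'}=0$ otherwise. For each $j$, the snapshot $E_j$ shows whether the two labels separate at level $j$, and which of them lies in the $+$ child. Hence $\chi_{y'}\in\mathcal S_1$. It equals $1$ when $y$ wins and $0$ when $y'$ wins.

The product $g\prod_{y'\in A\setminus\{y\}}\chi_{y'}$ therefore belongs to $\mathcal S_{k-1}$. Its absolute value is at least $M_a/2$ at $(U^*,s^*)$, and at most $2^{-k-2}M_a$ wherever $y$ loses. Lemma 3.7 gives $M_a/2\le M_a/4$, a contradiction. ∎

*Proof of Theorem 3.6.* Take $k=K-1$, with $m$ and $r$ as in Lemma 3.8. The subspace $f\cdot\mathcal D_k$ of $\mathbb R^\Omega$ contains no strictly positive vector. By Gordan's theorem of the alternative, it is orthogonal to some probability distribution on $\Omega$.

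Draw a state $\omega$ from this distribution and let $Z=f(\omega)$. Then $\mathbb E[Zp(\omega)]=0$ for all $p\in\mathcal D_{K-1}$. Taking $p=1$ shows that $Z$ is uniform. Lemma A.3 now gives the representation, together with a head and decoder that compute $f$. The number of classes is
$$N(\ell+1)=n_{K-1}\big(15K(K-1)^2+1\big)\le15K^3n_{K-1}.\qquad∎$$

For this decoder, no vote of width $K-1$ can have the correct sign with a positive margin. Otherwise, the proof of Theorem 3.5 would give an error floor. So the width in Theorem 3.3 is optimal up to an additive $O(\log\log L)$.

## 4 The Size of the Error Floor

The floor in Theorem 3.5 is exponentially small in $L$. This is essentially unavoidable, as one sees by combining our embedding with the bound of Beigel (1994) for decision lists.

**Proposition 4.1.** *For all $K,L\ge2$ and $\varepsilon>0$, some $(K,\varepsilon)$-guarded representation has $\mathrm{err}_L(\boldsymbol X)\le2^{-\lfloor(L-1)/(5K^2)\rfloor}$.*

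*Proof.* See App. A.4. ∎

Thus, when $L<n_K$ and $K=O(\log L)$, the best possible floor as $\varepsilon\to0$ lies between $3^{-L}$ and $2^{-\Omega(L/\log^2L)}$. Recovery with any fixed positive error is possible with $O(K^2)$ classes, while recovery with vanishing error requires $\varphi^K$.

## 5 Related Work

Ravfogel et al. (2023) formalized log-linear guardedness and showed that a multiclass head can recover an erased concept completely. Belrose et al. (2023) characterized exact log-linear guardedness by the equality of class means. Later work aims at full independence between the representation and the concept (Basu Roy Chowdhury et al., 2025; Akbari et al., 2026; Simai et al., 2026). We study the hierarchy of probes between these two ends.

Zaitsev (1994) constructed planar distributions whose one-dimensional projections are all arbitrarily close, although their distribution functions differ by $1/2$. Chierichetti et al. (2024) proved that slates of size $\Theta(\sqrt L)$ are necessary and sufficient to predict choices among $L$ items to constant error in a random utility model. Their observer takes the argmax over a subset of given utilities, whereas our probes may use arbitrary linear functions. The duality between indistinguishability and low-degree polynomials, which we use in both directions, is standard; see Bogdanov et al. (2016).

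A head followed by a decoder is a min-plus threshold function, a model closely related to nearest-neighbor rules (Hansen and Podolskii, 2015; Hajnal et al., 2022; DiCicco et al., 2024). The usual circuits for it use conjunctions of up to $L-1$ halfspaces. For decision trees with $L$ leaves, votes of width $\log_2L$ follow from Ehrenfeucht and Haussler (1989) and Blum (1992). The idea of giving priority to light children comes from that argument. It does not apply directly here, since the natural decision tree for an argmax has $2^{L-1}$ leaves and our cluster tree varies with the input. Grading functions by the number of halfspace factors, and testing them by alternating sums along flags of subspaces, goes back to Varchenko and Gelfand (1987).

## 6 Conclusion

Complete recovery of a concept that is guarded against $K$-class probes first becomes possible at $\varphi^{K+O(\log K)}$ classes. Below this point, every downstream pipeline is a weighted vote of tests that the probes control, so its error cannot vanish. Above it, no positive tolerance for the probes excludes recovery without error.

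## Limitations

The bounds of Theorem 3.1 differ by a factor $O(K^3)$, which we have not removed. The constant $W_L$ comes from a separation argument, and we give no explicit bound on it. The representations of Theorem 3.6 have dimension exponential in $K$ and span a very large range of scales. They establish what holds without distributional assumptions, and we do not claim that trained networks produce them. Our results concern a balanced binary concept.

## Ethical Considerations

An error floor is not a fairness certificate. By Proposition 4.1, a head far below the breaking point may still reveal the protected attribute of almost everyone. A deployed classifier should be evaluated directly.

## A Appendix

### A.1 From Odd Functions to Votes

**Lemma A.1.** *Let $f:\mathcal X\to\{-1,+1\}$ be continuous, and suppose that $p^*\in\mathcal B_k$ satisfies $1\le fp^*\le B$ on $\mathcal X$. Then some vote $p$ of width $k$ satisfies $1\le fp\le2B+1$ at every $\boldsymbol a$ with distinct coordinates.*

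*Proof.* Define $\mathcal P_k\subseteq C(\mathcal X)$ in the same way as $\mathcal B_k$, but with odd *polynomials* as factors.

**Every member of $\mathcal P_k$ is a vote.** The odd polynomials on $\Sigma_S$ are spanned by the functions $\boldsymbol u\mapsto(\boldsymbol v^\top\boldsymbol u)^d$, with $\boldsymbol v\in\Sigma_S$ and $d$ odd. Let $\boldsymbol g$ be a standard Gaussian vector in the zero-sum subspace of $\mathbb R^S$, and let $\mathrm{He}_d$ be the probabilists' Hermite polynomial. The standard identity
$$\mathbb E\big[\mathrm{He}_d(\boldsymbol g^\top\boldsymbol v)\mid\boldsymbol g^\top\boldsymbol u\big]=(\boldsymbol v^\top\boldsymbol u)^d\,\mathrm{He}_d(\boldsymbol g^\top\boldsymbol u)$$
gives
$$\mathbb E\big[\mathrm{He}_d(\boldsymbol g^\top\boldsymbol v)\,\mathbb 1[\boldsymbol g^\top\boldsymbol u\ge0]\big]=\frac{\mathrm{He}_{d-1}(0)}{\sqrt{2\pi}}\,(\boldsymbol v^\top\boldsymbol u)^d.$$
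The constant is nonzero for odd $d$. Extend $\boldsymbol g$ by zeros to $\mathbb R^L$. Since its entries sum to zero, $\boldsymbol g^\top u_S(\boldsymbol a)$ and $\boldsymbol g^\top\boldsymbol a$ have the same sign.

So every factor is a vote of width one. So is the constant $1$, by taking $\boldsymbol g=0$. Products of factors correspond to product measures, which proves the claim.

**A finite signed measure $\mu$ that annihilates $\mathcal P_k$ also annihilates $\mathcal B_k$.** We replace polynomial factors by Borel factors one at a time. Suppose the factor to be replaced is a function of $\xi_S$, and let $G$ be the product of the other factors. By induction, the image of $G\,d\mu$ under $\xi\mapsto\xi_S$ annihilates all odd polynomials. It therefore has the same moments as its reflection through the origin. By the Stone–Weierstrass theorem it equals its reflection, so it annihilates every bounded odd Borel function.

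**Separation.** The set
$$\mathcal O=\{g\in C(\mathcal X):\tfrac12<fg<B+\tfrac12\}$$
is open and convex, and it contains $f$. Suppose that it does not meet $\mathcal P_k$. By the Hahn–Banach and Riesz theorems, a nonzero finite signed measure $\mu$ annihilates $\mathcal P_k$ and is positive on $\mathcal O$.

Let $\nu^+$ and $\nu^-$ be the masses of the positive and negative parts of $f\,d\mu$. Taking the infimum over $\mathcal O$ gives $\frac12\nu^+-(B+\frac12)\nu^-\ge0$. Hence
$$\int p^*\,d\mu\ge\nu^+-B\nu^-\ge\tfrac12(\nu^++\nu^-)>0.$$
This is impossible, since $\mu$ annihilates $\mathcal B_k$. So there is a $g\in\mathcal O\cap\mathcal P_k$, and we take $p=2g$. ∎

### A.2 Growth Along a Decision List

The next lemma is a form of the bound of Beigel (1994). Its proof uses symmetrization (Minsky and Papert, 1969) and Markov's inequality for polynomials, as in Nisan and Szegedy (1994).

**Lemma A.2.** *Let $m\ge5k^2$. If a polynomial $q$ of degree at most $k$ satisfies $\lambda q>0$ on $\{0,1\}^{mr}$, then $\max|q|\ge2^r|q(0)|$.*

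*Proof.* Start at $0$ and fill the blocks in the order $i=r,\dots,1$. Before step $i$, the first $i$ blocks are zero and $\lambda=(-1)^{i+1}$. Let $Q(h)$ be the average of $q$ over all ways of placing $h$ ones in block $i$. Then $Q$ extends to a polynomial of degree at most $k$, and $Q(0)$ and $Q(1)$ have opposite signs.

Let $R$ be the maximum of $|Q|$ on $\{0,\dots,m\}$, and let $R^*$ be its maximum on $[0,m]$. Markov's inequality gives $|Q'|\le2k^2R^*/m\le\frac25R^*$ on this interval. Every point of the interval is within $\frac12$ of an integer, so $R^*\le R+\frac15R^*$. Consequently,
$$|Q(0)|\le|Q(1)-Q(0)|\le\tfrac25R^*\le\tfrac12R.$$
Some nonzero setting of block $i$ therefore at least doubles $|q|$. Fix this setting and continue. ∎

### A.3 From States to Representations

**Lemma A.3.** *Let $\Omega$ be as in §3.3, with any $k\ge0$ and $m,r\ge1$, and put $D=N(\ell+1)$. Let $\omega\in\Omega$ and $Z\in\{-1,+1\}$ be random, with $\mathbb E[Zp(\omega)]=0$ for all $p\in\mathcal D_{K-1}$. For every $\varepsilon>0$, there is a finitely supported $\boldsymbol X\in\mathbb R^D$ such that:*

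1. *a $D$-class head and a decoder compute $f(\omega)$ from $\boldsymbol X$;*
2. *$\mathbb E[Zq(\boldsymbol X)]=0$ for every polynomial $q$ of degree less than $K$;*
3. *$\boldsymbol X$ is $(K,\varepsilon)$-guarded.*

*Proof.* Use coordinates $x_y$ and $x_{y,i}$, with $y\in[N]$ and $i\in[\ell]$. For a state $(U,s,b)$, we define vectors $\boldsymbol v_\tau$ and signs $\sigma_\tau$ for $\tau=1,\dots,D-1$.

The first $N-1$ indices list the internal nodes of the tree by decreasing level, and within a level by their smallest label. If node $\tau$ has level $j$ and its children have label sets $T_+$ and $T_-$, put
$$\boldsymbol v_\tau=\frac{\mathbf 1_{T_+}}{|T_+|}-\frac{\mathbf 1_{T_-}}{|T_-|},\qquad\sigma_\tau=s_j.$$
These vectors are supported on the coordinates $x_y$. The remaining indices list the pairs $(y,i)$ in lexicographic order. For these, $\boldsymbol v_\tau$ is the unit vector of $x_{y,i}$ and $\sigma_\tau=2b_{y,i}-1$. For $\theta>0$, set
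$$\boldsymbol x_\theta(\omega)=\sum_{\tau=1}^{D-1}\theta^\tau\sigma_\tau\boldsymbol v_\tau .$$
We will take $\boldsymbol X=\boldsymbol x_\theta(\omega)$, with a small random $\theta$ that is independent of $(\omega,Z)$.

To account for biases, pass to the vector $(1,\boldsymbol x)$. Let $\boldsymbol v_0$ be the unit vector of the new coordinate, and let $\sigma_0=1$. Write $V_\tau=\operatorname{span}(\boldsymbol v_0,\dots,\boldsymbol v_\tau)$ and $V_{-1}=\{0\}$.

For $\tau<N$, the vectors $\boldsymbol v_1,\dots,\boldsymbol v_\tau$ are orthogonal. They span the zero-sum vectors in the coordinates $x_y$ that are constant on each part left by the first $\tau$ splits. This gives the following property.

> **Locality.** If node $\tau$ has level $j$, then $V_{\tau-1}$ and $\boldsymbol v_\tau$ depend on $U$ only through $E_j(U)$, and $j$ itself does not depend on $U$. For $\tau=0$ and $\tau\ge N$, they do not depend on $U$ at all.

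**Part 1.** Give class $(y,i)$ the logit $x_y+x_{y,i}$, and give an additional class $(y,0)$ the logit $x_y$. Let $y$ be the winner, and suppose that its path separates from that of $y'$ at node $\tau$. Then $x_y-x_{y'}$ is a positive multiple of $\theta^\tau$ plus $O(\theta^{\tau+1})$. The list coordinates are all $O(\theta^N)$.

For small $\theta$, the head therefore selects a class $(y,i)$ with $y$ the winner. Here $i$ is the position of the first $1$ in $b_y$, or $0$ if there is none. This determines $f(\omega)$.

**Part 2.** By locality, for fixed $\theta$ every coordinate of $\boldsymbol x_\theta$ belongs to $\mathcal D_1$. Hence $q(\boldsymbol x_\theta)\in\mathcal D_{K-1}$.

**Part 3.** Let $\mathcal G$ be the finite set of all vectors $\boldsymbol v_\tau$, over all $\tau\ge0$ and all $U$. For each $U$, the vectors $\boldsymbol v_0,\dots,\boldsymbol v_{D-1}$ form a basis of $\operatorname{span}\mathcal G$. Let $\Gamma$ bound the $\ell_1$ norm of the coordinates of every member of $\mathcal G$ in every one of these bases. We only use values of $\theta$ that are small enough for Part 1 and that satisfy $\Gamma\theta^D<\theta^{1/2}$ and $D\theta^{1/2}<1$.

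Consider a halfspace, given by a linear functional $\alpha$ of $(1,\boldsymbol x)$. If $\alpha$ vanishes on $\mathcal G$, the indicator of the halfspace is constant on our points. Otherwise, scale $\alpha$ so that $\max_{\boldsymbol v\in\mathcal G}|\alpha(\boldsymbol v)|=1$.

Call $\theta$ **good** for $\alpha$ if no value $|\alpha(\boldsymbol v)|$, with $\boldsymbol v\in\mathcal G$, lies in $(\theta^D,\theta^{1/2})$. For good $\theta$, call $\boldsymbol v$ **small** if $|\alpha(\boldsymbol v)|\le\theta^D$, and **large** otherwise.

If $\boldsymbol v_0,\dots,\boldsymbol v_{\tau-1}$ are small, then every member of $\mathcal G\cap V_{\tau-1}$ has $|\alpha(\boldsymbol v)|\le\Gamma\theta^D<\theta^{1/2}$, and so is small as well. Thus the event that $\boldsymbol v_0,\dots,\boldsymbol v_{\tau-1}$ are all small is determined by $V_{\tau-1}$. The same argument shows that each basis contains a large vector.

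Let $\boldsymbol v_\tau$ be the first large vector. Its term in $\alpha(1,\boldsymbol x_\theta)$ has absolute value at least $\theta^{\tau+1/2}$. Each of the other $D-1$ terms has absolute value at most $\theta^{\tau+1}$. So $\alpha(1,\boldsymbol x_\theta)\ne0$, and
$$\operatorname{sign}\alpha(1,\boldsymbol x_\theta)=\sum_{\tau=0}^{D-1}\sigma_\tau\,\mathbb 1\big[\text{all of }\mathcal G\cap V_{\tau-1}\text{ is small and }\boldsymbol v_\tau\text{ is large}\big]\operatorname{sign}\alpha(\boldsymbol v_\tau).$$
By locality, this function of $\omega$ belongs to $\mathcal D_1$. So does the indicator of the halfspace, whether it is open or closed.

Finally, choose $J$ values of $\theta$ whose intervals $(\theta^D,\theta^{1/2})$ are pairwise disjoint, and let $\theta$ be uniform among them. For any $\alpha$, at most $|\mathcal G|$ of these values fail to be good.

Fix a $K$-class head and a decoder. With probability at least $1-K^2|\mathcal G|/J$, the value of $\theta$ is good for all pairwise differences of the logits. For such $\theta$, the indicator of each class is a product of $K-1$ members of $\mathcal D_1$, so it is uncorrelated with $Z$. Therefore $\mathrm{gap}_K(\boldsymbol X)\le K^2|\mathcal G|/J$, which is at most $\varepsilon$ for large $J$. ∎

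### A.4 Proof of Proposition 4.1

Let $m=5K^2$ and $r=\lfloor(L-1)/m\rfloor$. We may assume that $r\ge1$. Use the trivial selector $k=0$. Then $\Omega=\{0,1\}^{mr}$, $f=\lambda$, and $\mathcal D_{K-1}$ consists of the polynomials of degree less than $K$.

By Lemma A.2, this space does not meet the open convex set $\{g:1<\lambda g<2^r\}$. So some nonzero signed measure $\mu$ on $\Omega$ annihilates $\mathcal D_{K-1}$ and is positive on this set. The masses of the positive and negative parts of $\lambda\mu$ then satisfy $\nu^+\ge2^r\nu^-$.

Draw $\omega$ with probability proportional to $|\mu(\omega)|$, and let $Z=\operatorname{sign}\mu(\omega)$. Then $\mathbb E[Zp(\omega)]=0$ for all $p\in\mathcal D_{K-1}$, and
$$\Pr[\lambda(\omega)\ne Z]=\frac{\nu^-}{\nu^++\nu^-}\le2^{-r}.$$
Lemma A.3 gives a $(K,\varepsilon)$-guarded representation from which a head with $mr+1\le L$ classes computes $\lambda(\omega)$. ∎
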